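# Deriving copy information from a single inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** A channel can convey information by reproducing a message or by altering it in a predictable way. Kolchinsky and Corominas-Murtra showed that four axioms determine how much of the conveyed information should be attributed to copying. We give a simpler, self-contained proof of their theorem, for every countable alphabet and every prior. Uniqueness follows by comparing two arbitrary solutions of the axioms with each other, without using the formula for the measure. Existence follows from the non-negativity of the Kullback-Leibler divergence. The data processing inequality, the chain rule and the derivative computation used in the earlier proofs are not needed.

## I. INTRODUCTION

Mutual information measures how well the output of a channel can be predicted from its input [1]. It takes no account of whether the output resembles the input. For example, a wire that preserves every bit and a gate that flips every bit carry the same mutual information, although only the wire delivers the message that was sent.

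Kolchinsky and Corominas-Murtra [2] separated these two situations by splitting transmitted information into *copy information* and *transformation information*. Their main theorem says that exactly one measure of copy information, called $D_x^{\mathrm{copy}}$, obeys four natural axioms. The decomposition of mutual information in [2] rests on this theorem.

Our aim is to prove the theorem with as little as possible. The only earlier proofs we know are the two in [2]: a direct one, and one that passes through a constrained minimization. Both are elementary. Both obtain uniqueness by bounding an unknown measure above and below by a specific candidate, which requires analytic facts about that candidate.

We make two simplifications. First, we compare two unknown measures directly. The axioms alone show that one is at most the other, and symmetry gives equality. Second, we verify the upper bound axiom and the monotonicity axiom as two instances of one inequality, whose proof is a single splitting of a logarithm.

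Section II states the axioms and the theorem. Section III extends the uniqueness argument and compares our proof with earlier work. The complete proof is in Appendices A and B.

## II. COPY INFORMATION

### A. Preliminaries

All distributions are over a countable set $\mathcal A$. The Kullback-Leibler (KL) divergence is

$$
D_{\mathrm{KL}}(r\Vert w):=\sum_{y:\,r(y)>0} r(y)\ln\frac{r(y)}{w(y)},
$$

with value $+\infty$ if $w$ vanishes somewhere on the support of $r$. We use natural logarithms, since a change of base only rescales all information quantities. The divergence between $(c,1-c)$ and $(b,1-b)$ is written

$$
\mathsf d(c,b):=c\ln\frac cb+(1-c)\ln\frac{1-c}{1-b}.
$$

The only information inequality we need is Gibbs' inequality,

$$
D_{\mathrm{KL}}(r\Vert w)\ge 0. \tag{1}
$$

Indeed, $\ln z\le z-1$ shows that the term indexed by $y$ is at least $r(y)-w(y)$, and these lower bounds have a non-negative sum over the support of $r$. They are also absolutely summable, so the divergence is well defined when $\mathcal A$ is infinite.

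### B. Axioms for copy information

A measure of copy information assigns a value $F(q,p,x)$ to a posterior distribution $q$, a prior distribution $p$ and a source message $x\in\mathcal A$. For a channel, $q$ is the output distribution given input $x$, and $p$ is the marginal output distribution. In [2] these are written $p_{Y|x}$ and $p_Y$.

No axiom relates different priors or different messages. We therefore fix an arbitrary $p$ and $x$ throughout, and abbreviate

$$
b:=p(x),\qquad F(q):=F(q,p,x),\qquad D(q):=D_{\mathrm{KL}}(q\Vert p).
$$

In this notation, the axioms of [2] are as follows.

**Axiom 1.** $F(q)\ge 0$ for every $q$.

**Axiom 2.** $F(q)\le D(q)$ for every $q$.

**Axiom 3.** $F(q)\le F(q')$ whenever $q(x)\le q'(x)$.

**Axiom 4.** For each $c\in[b,1]$, some distribution $r$ has $r(x)=c$ and $F(r)=D(r)$.

We allow $F$ to take the value $+\infty$, since Axiom 4 forces this when $b=0$.

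### C. The measure $D_x^{\mathrm{copy}}$

The measure introduced in [2] is

$$
D_x^{\mathrm{copy}}(q\Vert p):=
\begin{cases}
\mathsf d(q(x),b) & \text{if } q(x)>b,\\
0 & \text{if } q(x)\le b.
\end{cases}
$$

It is finite whenever $b>0$. The result to be proved is the following.

**Theorem 1** (Kolchinsky and Corominas-Murtra [2]). *A function $F$ obeys Axioms 1–4 if and only if $F(q)=D_x^{\mathrm{copy}}(q\Vert p)$ for every $q$.*

Appendix A proves the "if" direction. It writes $D_x^{\mathrm{copy}}(q\Vert p)$ as the divergence of an explicit posterior, and shows that no posterior with at least mass $q(x)$ on $x$ has smaller divergence. Appendix B proves the "only if" direction. It also recovers the companion result of [2], that $D_x^{\mathrm{copy}}$ is the largest function obeying Axioms 1–3.

## III. GENERALIZATION AND RELATION TO EARLIER PROOFS

The uniqueness argument, Proposition B.1, uses nothing about $D$ except that $D(p)=0$. The axioms therefore have at most one solution when KL is replaced by any other divergence.

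The same argument covers the broader notions of copying in Section III of [2]. Let $L(q):=\mathbb E_q[\ell(x,Y)]$ be the expectation of a loss function that attains its minimum. The generalized Axiom 3 requires $F(q)\le F(q')$ whenever $L(q)\ge L(q')$. The generalized Axiom 4 requires, for each $c\in[\min_y\ell(x,y),L(p)]$, some $r$ with $L(r)=c$ and $F(r)=D(r)$. Then Eq. (B1) holds when $L(q)\ge L(p)$, and Eq. (B2) holds otherwise, with $r$ chosen for $c=L(q)$. Uniqueness follows without knowing that any minimization problem has a solution.

The table lists what each proof of Theorem 1 uses beyond Gibbs' inequality.

| Step | Ref. [2], Appendices A and B | Ref. [2], Appendices C1 and C2 | This paper |
|---|---|---|---|
| The formula obeys the axioms | Explicit posteriors; data processing; derivative of $\mathsf d$ | Explicit posteriors; a quoted property of the constrained minimizer; chain rule; derivative of $\mathsf d$ | Explicit posteriors; Eq. (A3) |
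| No other measure does | Two lemmas; an upper bound from the explicit posteriors; a lower bound from data processing | The constrained minimizer; separate upper and lower bounds | $D(p)=0$; one bound and symmetry |

Several of our ingredients come from earlier work. The posteriors in Eq. (A1) are the ones used in [2] to verify Axiom 4. They are instances of Jeffrey's updating rule [3], which is known to minimize KL when the probabilities of a partition are prescribed [4]. The statement of Lemma A.1 is equivalent to the variational formula in Appendix C2 of [2]. We prove it by the classical device for identifying information projections, found in Kullback [5] and Csiszár [6].

The individual steps in Eqs. (B1) and (B2) also occur in [2], where they serve to bound one measure by the candidate. Similar steps underlie the cost constructions and maximal extensions of resource theories [7, 8]. Our contribution is to join these steps into one symmetric comparison of two measures, and to replace the separate arguments for Axioms 2 and 3 by Eq. (A3).

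## IV. DISCUSSION

The characterization of copy information consists of two independent facts. Uniqueness is a statement about order: a monotone function that lies below $D$ cannot exceed a monotone function that meets $D$ at the same level. The logarithmic form of KL enters only in showing that $D_x^{\mathrm{copy}}$ obeys the axioms. For versions of the decomposition based on other divergences or other scalar losses, it is therefore enough to exhibit one solution.

## Appendix A: $D_x^{\mathrm{copy}}$ obeys the axioms

For $0\le c\le b$, let $w_c:=p$. For $b<c\le 1$, let

$$
w_c(x):=c,\qquad w_c(y):=\frac{1-c}{1-b}\,p(y)\quad (y\ne x). \tag{A1}
$$

In both cases $w_c$ is a distribution with $w_c(x)=\max\{b,c\}$. Substitution gives $D(w_c)=0$ in the first case and $D(w_c)=\mathsf d(c,b)$ in the second, where both sides are infinite if $b=0$. Hence

$$
D_x^{\mathrm{copy}}(q\Vert p)=D(w_{q(x)}). \tag{A2}
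$$

**Lemma A.1.** *If $r(x)\ge c$, then $D(r)\ge D(w_c)$.*

*Proof.* The claim is immediate if $c\le b$ (by Eq. (1)), if $c=1$ (then $r=w_1$), or if $D(r)=\infty$. Otherwise the support of $r$, which contains $x$, lies in that of $p$. So $0<b<c<1$, and $w_c$ has the same support as $p$.

On this support, $\ln(w_c/p)$ equals $u:=\ln\frac cb>0$ at $x$, and $v:=\ln\frac{1-c}{1-b}<0$ elsewhere. Averaging $\ln(r/p)=\ln(r/w_c)+\ln(w_c/p)$ over $r$ gives

$$
\begin{aligned}
D(r)&=D_{\mathrm{KL}}(r\Vert w_c)+r(x)\,u+(1-r(x))\,v\\
&\ge c\,u+(1-c)\,v=D(w_c).
\end{aligned} \tag{A3}
$$

The inequality uses Eq. (1), $r(x)\ge c$ and $u>v$. ∎

The four axioms can now be read off from Eq. (A2).

1. $D(w_{q(x)})\ge0$, by Eq. (1).
2. $D(w_{q(x)})\le D(q)$, by the lemma with $r=q$.
3. If $q(x)\le q'(x)$, then $r=w_{q'(x)}$ has $r(x)\ge q(x)$, so the lemma gives $D(w_{q(x)})\le D(w_{q'(x)})$.
4. If $c\in[b,1]$, then $w_c(x)=c$, so $D_x^{\mathrm{copy}}(w_c\Vert p)=D(w_c)$.

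## Appendix B: Proof of Theorem 1

**Proposition B.1.** *If $F$ obeys Axioms 2 and 3, and $G$ obeys Axioms 1, 3 and 4, then $F\le G$.*

*Proof.* The number above each relation names the axiom used. If $q(x)\le b$, then

$$
F(q)\overset{3}{\le}F(p)\overset{2}{\le}D(p)=0\overset{1}{\le}G(q). \tag{B1}
$$

Otherwise, let $r$ be a distribution with $r(x)=q(x)$ supplied by Axiom 4 for $G$. Then

$$
F(q)\overset{3}{\le}F(r)\overset{2}{\le}D(r)\overset{4}{=}G(r)\overset{3}{\le}G(q). \tag{B2}
$$

In both cases $F(q)\le G(q)$. ∎

*Proof of Theorem 1.* By Appendix A, $D_x^{\mathrm{copy}}$ obeys all four axioms. If $F$ does too, Proposition B.1 applies to the pair in both orders, so $F=D_x^{\mathrm{copy}}$. ∎

If $F$ obeys only Axioms 1–3, the proposition still applies with $G=D_x^{\mathrm{copy}}$. Thus $D_x^{\mathrm{copy}}$ is the largest such function.
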